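# Sparsest R-vine representations of DAGs with at most two parents are NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vine copula in $d$ dimensions consists of $d(d-1)/2$ pair copulas, so it is manageable for large $d$ only if most of them are independence copulas. Müller and Czado (2018) proposed to start from a sparse directed acyclic graph (DAG), to search heuristically for an R-vine, and to drop each pair copula whose variables are d-separated in the DAG. We determine how well any polynomial-time search can do in the worst case. For each $\varepsilon\in(0,1)$ and DAGs with at most two parents per node, it is NP-hard to distinguish whether some R-vine needs only $O(d\log^2 d)$ pair copulas or every R-vine needs at least $d^{2-\varepsilon}$. Thus, unless P = NP, the minimum cannot be approximated within a factor $d^{1-\varepsilon}$, although an arbitrary R-vine is within a factor $d$. Without any complexity assumption, we obtain DAGs in which one additional arrow raises the minimum from $O(d\log^2d)$ to $\Omega(d^2)$. The smallest truncation level, in contrast, can be approximated within $O(\log^2d)$. All results concern exact representations, and the number of children per node is not bounded.

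## 1 Introduction

Dependence models for many variables have to be both flexible and parsimonious. Regular vines, or R-vines, provide flexibility by assembling a joint density from bivariate copulas, see Bedford and Cooke (2002) and Aas et al. (2009). Parsimony is achieved by setting most of these to the independence copula, either in all trees above a truncation level (Brechmann et al., 2012) or on individual edges (Nagler et al., 2019). How many pair copulas can be saved depends on the R-vine structure, which is usually selected greedily as in Dißmann et al. (2013).

Graphical models are a natural source of the required conditional independences. Bauer and Czado (2016) attach pair copulas directly to the arrows of a DAG, at the price of numerical integration. Kovács and Szántai (2017) relate truncated R-vines to junction trees, while Zhu and Kurowicka (2022) and Tran et al. (2024) relate R-vines to strongly chordal graphs. Our starting point is Müller and Czado (2018), who consider DAGs with at most $k$ parents per node, called $k$-DAGs. They represent every $1$-DAG by a $1$-truncated R-vine and give sufficient as well as necessary conditions for $k\ge2$. As the sufficient conditions seldom hold, they turn to a heuristic which builds an R-vine from spanning trees and assigns the independence copula to each d-separated edge. In their application, the resulting R-vines for $k\geq2$ have high truncation levels but many independence copulas. This raises the question of whether the heuristic can be replaced by an efficient method that finds a sparse R-vine whenever one exists.

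We show that this is impossible for $k=2$ unless P = NP. Even if a $2$-DAG is known to have a representation with $O(d\log^2d)$ pair copulas, no polynomial-time method can guarantee fewer than $d^{2-\varepsilon}$. Since every R-vine has fewer than $d^2$ edges, the exponent is best possible. Unless NP = coNP, no efficiently verifiable necessary condition separates these two cases either.

We are not aware of an earlier hardness result for this problem. Chickering et al. (2004) showed that finding a sparsest DAG for a distribution is NP-hard, whereas here the sparse DAG is given. Closer to our argument is the NP-completeness of the sandwich problems for strongly chordal and chordal bipartite graphs (de Figueiredo et al., 2007; Sritharan, 2008). Our Lemma 4.3 is an R-vine counterpart of these results, for which we give a direct proof. The use of sparse graphs in which any two large sets are joined follows the quadratic lower bound on fill-in of Lipton et al. (1979). The main new step is a $2$-DAG which turns a single constraint on three variables into the difference between almost linearly and quadratically many pair copulas.

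Sections 2 and 3 collect what we need on R-vines and graphs. Section 4 states and proves the main result, derives its consequences for structure selection, and compares it with the truncation level. Section 5 concludes. Two supplementary proofs are given in the appendix.

## 2 R-vines and their blocks

An R-vine $\mathcal V$ on a set $V$ with $d$ elements is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the elements of $V$, and the nodes of $T_{i+1}$ are the edges of $T_i$. Two nodes of $T_{i+1}$ may be adjacent only if, as edges of $T_i$, they share a node. This is the *proximity condition*. The *complete union* of an edge is the set of elements of $V$ reached from it by repeatedly passing to end nodes.

We use the following facts, see Bedford and Cooke (2002) and Kurowicka and Cooke (2006). The complete union of an edge of $T_i$ has $i+1$ elements. It contains two elements $u,v$, the *conditioned set*, such that deleting $u$ or $v$ gives the complete unions of the two end nodes. Every pair $\{u,v\}\subseteq V$ is the conditioned set of exactly one edge.

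We denote the complete union of this edge by $J(u,v)$ and its *conditioning set* by $D(u,v):=J(u,v)\setminus\{u,v\}$. The edge itself is written $u,v\,|\,D(u,v)$. The pair copula construction for a density $f$ is then

$$f(\mathbf x)=\prod_{v\in V}f_v(x_v)\prod_{\{u,v\}\subseteq V}c_{u,v;D(u,v)}\big(F(x_u|\mathbf x_{D(u,v)}),F(x_v|\mathbf x_{D(u,v)})\big).\tag{2.1}$$

For a Gaussian density, (2.1) holds on every R-vine, with Gaussian pair copulas whose parameters are the partial correlations.

We call the sets $J(u,v)$, the singletons and the empty set the *blocks* of $\mathcal V$. Thus $V$, $J(u,v)\setminus\{u\}$ and $J(u,v)\setminus\{v\}$ are blocks. By the proximity condition, so is $D(u,v)$. The next lemma lists elementary properties. Part (iv) is the usual step of adding a column to an R-vine matrix.

**Lemma 2.1 (Properties of blocks).** *Let $\mathcal V$ be an R-vine on $V$.*

*(i) Each block containing $u$ and $v$ contains $J(u,v)$.*

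*(ii) Among three distinct elements, exactly one lies in the conditioning set of the other two. We call it their middle.*

*(iii) If $u\in D(v,w)$, then $D(v,u)\subsetneq D(v,w)$.*

*(iv) Let $K_1\subset\dots\subset K_n$ be blocks and $v\notin V$. There is an enumeration $w_1,\dots,w_d$ of $V$ with each $K_j$ as an initial segment, such that adding the edges $v,w_i\,|\,w_1,\dots,w_{i-1}$ for $i=1,\dots,d$ gives an R-vine on $V\cup\{v\}$.*

*Proof.* (i) Let $u,v\in J(u',v')$. If $\{u',v'\}\ne\{u,v\}$, deleting an element of $\{u',v'\}\setminus\{u,v\}$ gives a smaller block containing $u$ and $v$. The claim follows by induction. This also shows that distinct edges have distinct complete unions, so we may identify them with these sets.

(ii) A minimal block containing the three elements has its conditioned set among them, so a middle exists. If $w\in D(u,v)$, then the block $J(u,v)\setminus\{v\}$ contains $u$ and $w$, and (i) gives $v\notin D(u,w)$. In the same way, $u\notin D(v,w)$.

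(iii) By (i), $J(v,u)\subseteq J(v,w)\setminus\{w\}$. Hence $D(v,u)\cup\{u\}\subseteq D(v,w)$.

(iv) By (i), a block properly contained in $J(u,w)$ is contained in $J(u,w)\setminus\{u\}$ or in $J(u,w)\setminus\{w\}$. The given chain therefore extends to blocks $B_i=\{w_1,\dots,w_i\}$, $0\le i\le d$, where $B_{i-1}$ is an end node of $B_i$ for $i\ge2$. Let $T_d$ consist of the single node $V$. For $i=1,\dots,d$, add to $T_i$ the leaf $B_{i-1}\cup\{v\}$, adjacent to $B_i$. For $i\ge2$, these two nodes share $B_{i-1}$, so the proximity condition holds. ∎

In (iv) we say that $v$ is *attached along* $K_1\subset\dots\subset K_n$. All old edges and blocks are retained, and each $K_j\cup\{v\}$ becomes a block.

**Example 2.2 (D- and C-vines).** In the D-vine with first tree $1-2-\dots-d$, the blocks are the intervals, and the middle of $i<j<l$ is $j$. In the C-vine with root order $1,\dots,d$, we have $D(i,j)=\{1,\dots,i-1\}$ for $i<j$, and the middle of $i<j<l$ is $i$.

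## 3 Graphical models

### 3.1 Graph theory

An undirected graph $\mathcal H$ is *$m$-joined* if there is an edge between any two disjoint sets of $m$ nodes. We write $\mathcal H-D$ for the graph obtained by deleting those nodes that belong to $D$. A node outside $D$ is *stranded by $D$* if its component in $\mathcal H-D$ has fewer than $m$ nodes.

**Lemma 3.1 (Sparse joined graphs).** *There is a constant $\Delta$ with the following property. Let $N\ge1024$ be a power of $4$ and $m:=N/1024$. One can construct in time polynomial in $N$ an $m$-joined graph $\mathcal H$ with $N$ nodes and maximum degree at most $\Delta$. In this graph,*

*(i) any two nodes outside $D$ that are not stranded by $D$ are connected in $\mathcal H-D$;*

*(ii) each set $S$ of at least $3m$ nodes has a connected subset with more than $|S|-m$ nodes.*

*Proof.* For each square $N$, the Margulis–Gabber–Galil multigraph on $N$ nodes is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2<8$ (Hoory et al., 2006, Theorem 8.2). A fixed power of it is $\Delta$-regular with nontrivial eigenvalues of modulus at most $\lambda<\Delta/1024$. By the expander mixing lemma (Hoory et al., 2006, Lemma 2.5), two disjoint sets of $m$ nodes are joined by at least $\Delta m^2/N-\lambda m>0$ edges. We obtain $\mathcal H$ by discarding loops and multiplicities.

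Part (i) holds since $\mathcal H-D$ cannot have two components with at least $m$ nodes. For (ii), suppose that all components induced by $S$ have fewer than $m$ nodes. Then some union of them has between $m$ and $2m$ nodes and no edge to the rest of $S$, a contradiction. Thus one component has at least $m$ nodes, and fewer than $m$ nodes of $S$ lie outside it. ∎

### 3.2 DAGs and their Markov properties

Let $\mathcal G$ be a DAG on $V$. The *family* of a node consists of the node and its parents. For $S\subseteq V$, let $\operatorname{An}(S)$ consist of $S$ and all its ancestors. The *moral graph* $\mathcal M(S)$ has node set $\operatorname{An}(S)$, and two nodes are adjacent if both lie in the family of some node of $\operatorname{An}(S)$. If $S\subseteq S'$, then $\mathcal M(S)$ is a subgraph of $\mathcal M(S')$. By Lauritzen (1996, Proposition 3.25), for $u,v\notin D$,

$$u,v\text{ are d-separated by }D\iff u,v\text{ are not connected in }\mathcal M(D\cup\{u,v\})-D.\tag{3.1}$$

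If a distribution is Markov with respect to $\mathcal G$, d-separation implies conditional independence. The distribution is *faithful* if the converse holds as well. A Gaussian DAG model is faithful for almost all parameter values (Spirtes et al., 2000, Theorem 3.2).

**Example 3.2 (Two effects of conditioning).** In $1\leftarrow3\to2$, the nodes $1$ and $2$ are d-separated by $D$ exactly if $3\in D$. In $1\to3\leftarrow2$ with a further arrow $3\to4$, they are d-separated exactly if $3,4\notin D$. Our construction plays these two effects against each other.

**Lemma 3.3.** *Suppose $u,v\notin D$ are not d-separated by $D$. Let $U:=\operatorname{An}(D\cup\{u\})$, and let $B$ be the component of $u$ in $\mathcal M(U)-D$. Then there is a directed path, possibly of length zero, from a node of $B$ to $v$ whose nodes after the first lie outside $U$.*

*Proof.* Take a path from $u$ to $v$ in $\mathcal M(U\cup\{v\})-D$. If all its edges belong to $\mathcal M(U)$, then $v\in B$. Otherwise, the first edge not in $\mathcal M(U)$ starts at some $w\in B$ and lies in the family of some $w'\in\operatorname{An}(v)\setminus U$. As $w\in U$, the node $w$ is a parent of $w'$. A directed path from $w'$ to $v$ avoids $U$, since $U$ contains the ancestors of all its members. ∎

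## 4 Approximating the sparsest R-vine representation

We first state the main result. Its proof has two steps: we translate a Boolean formula into constraints on an R-vine, and then the constraints into a $2$-DAG. Afterwards we discuss the consequences.

### 4.1 Main result

**Definition 4.1 (Active edges).** Let $\mathcal G$ be a DAG and $\mathcal V$ an R-vine on the same set. The edge $u,v\,|\,D(u,v)$ is *active* if $u$ and $v$ are not d-separated by $D(u,v)$ in $\mathcal G$. We denote the number of active edges by $\nu(\mathcal V,\mathcal G)$ and set $\nu(\mathcal G):=\min_{\mathcal V}\nu(\mathcal V,\mathcal G)$.

The active edges are those on which the procedure of Müller and Czado (2018, Section 4.5) fits a pair copula. For a faithful Gaussian distribution, they are exactly the edges in (2.1) that do not carry the independence copula.

Each arrow gives an active edge, and isolated nodes give none. If $d'$ nodes are not isolated, then $\nu(\mathcal G)\ge d'/2$ and $\nu(\mathcal V,\mathcal G)\le d'(d'-1)/2$. Therefore

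$$\nu(\mathcal V,\mathcal G)\le d\,\nu(\mathcal G)\quad\text{for every R-vine }\mathcal V.\tag{4.1}$$

**Theorem 4.2 (Hardness of sparse representation).** *There is an absolute constant $C$ such that the following holds for each $\varepsilon\in(0,1)$. From a 3-SAT formula $\phi$, one can compute in polynomial time a $2$-DAG $\mathcal G$ with $d$ nodes such that*

*(i) if $\phi$ is satisfiable, then $\nu(\mathcal G)\le Cd\log^2d$;*

*(ii) if $\phi$ is not satisfiable, then $\nu(\mathcal G)\ge d^{2-\varepsilon}$.*

*Moreover, $d$ can be required to exceed any fixed constant.*

The proof rests on three lemmas.

### 4.2 Representing formulas as constraints on R-vines

A *constraint* is a triple $(x,y;z)$ of distinct elements. An R-vine *respects* it if $z\notin D(x,y)$. By Lemma 2.1(i), this means that some block contains $x$ and $y$ but not $z$.

**Lemma 4.3 (Encoding a formula).** *From a 3-SAT formula $\phi$ with $M$ clauses, one can compute in polynomial time a set $V_0$ and $30M$ constraints on it, each element of $V_0$ occurring in one of them, such that*

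*(i) if $\phi$ is satisfiable, some R-vine on $V_0$ respects all constraints;*

*(ii) if an R-vine on any superset of $V_0$ respects all constraints, then $\phi$ is satisfiable.*

*Proof.* The set $V_0$ contains an element $r$, two elements $u_\xi,u_{\neg\xi}$ for each variable $\xi$ occurring in $\phi$, and nine elements $\alpha_i,\beta_i,\gamma_i$, $i=1,2,3$, for each clause. Indices are read modulo $3$.

Write $u\prec v$ for $u\in D(r,v)$. By Lemma 2.1(iii), this is a strict partial order in every R-vine. By Lemma 2.1(ii), requiring $u\prec v$ amounts to the two constraints $(u,v;r)$ and $(r,u;v)$. If $\ell$ is the $i$-th literal of a clause, we require

- (C1) $\gamma_i\prec\beta_i$, $u_\ell\prec\alpha_i$ and $\beta_i\prec u_{\neg\ell}$;
- (C2) $(\alpha_i,\beta_i;\gamma_i)$;
- (C3) $(v,w;\beta_i)$ for the three pairs $\{v,w\}\subset\{\alpha_i,\gamma_{i+1},\gamma_{i+2}\}$.

These are ten constraints for each of the $3M$ occurrences of literals.

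To show (ii), fix a clause and let $\gamma_i$ be the middle of $\gamma_1,\gamma_2,\gamma_3$. By Lemma 2.1(ii), one of the pairs in (C3) has a block $J(v,w)$ containing $\alpha_i,\gamma_{i+1}$ and $\gamma_{i+2}$. This block contains $J(\gamma_{i+1},\gamma_{i+2})$ and hence $\gamma_i$, but it does not contain $\beta_i$. Thus $\beta_i$ is not the middle of $\alpha_i,\beta_i,\gamma_i$. By (C2), neither is $\gamma_i$. It follows that $\alpha_i\in D(\beta_i,\gamma_i)$.

Since $\gamma_i\prec\beta_i$, we have $J(\beta_i,\gamma_i)\subseteq J(r,\beta_i)$, and so $\alpha_i\prec\beta_i$. For the $i$-th literal $\ell$, condition (C1) now yields

$$u_\ell\prec\alpha_i\prec\beta_i\prec u_{\neg\ell}.$$

Declare a variable $\xi$ true if and only if $u_\xi\prec u_{\neg\xi}$. Then $\ell$ is true, so every clause is satisfied.

To show (i), fix a satisfying assignment. After a cyclic shift of indices, the third literal of each clause is true. Put $\Gamma_1:=\{\gamma_2,\gamma_3\}$ and $\Gamma_2:=\{\gamma_1,\gamma_3\}$. We build an R-vine by attaching elements in the following order, completing each step for all clauses before starting the next.

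1. Attach $\gamma_3$ arbitrarily, then $\gamma_1$ along $\{\gamma_3\}$, then $\gamma_2$ along $\{\gamma_3\}\subset\Gamma_2$.
2. For $i=1,2$, attach $\beta_i$ along $\Gamma_i$.
3. Attach $u_\ell$ arbitrarily for all true literals $\ell$.
4. Attach $\alpha_3$ along $\{\gamma_1,\gamma_2,\gamma_3\}$, then $\beta_3$ along $\{\alpha_3\}$.
5. Attach $u_\ell$ arbitrarily for all false literals $\ell$.
6. For $i=1,2$, attach $\alpha_i$ along $\Gamma_i\subset\Gamma_i\cup\{\beta_i\}$.

Each initial segment of this order was at some stage the whole ground set, and is therefore a block. Finally, attach $r$ along all initial segments. Then $\prec$ is the order of attachment, which satisfies (C1).

For $i=1,2$, the blocks $\Gamma_i\cup\{\alpha_i,\beta_i\}$ and $\Gamma_i\cup\{\alpha_i\}$ verify (C2) and (C3). For $i=3$, the blocks $\{\alpha_3,\beta_3\}$ and $\{\gamma_1,\gamma_2,\gamma_3,\alpha_3\}$ do so. ∎

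### 4.3 Representing constraints as 2-DAGs

Let $\mathcal R$ be a set of $q$ constraints on $V_0$ in which every element occurs. Let $N\ge\max\{q,1024\}$ be a power of $4$, and take $m$ and $\mathcal H$ from Lemma 3.1. All constants in the asymptotic notation below are absolute.

A *funnel* on a nonempty set $S$ is a binary tree of height $\lceil\log_2|S|\rceil$ with leaves $S$ and $|S|-1$ new inner nodes, whose arrows point towards the root. Each new node has two parents.

The DAG $\mathcal G(\mathcal R,N)$ contains $V_0$ and, for each constraint $\tau=(x,y;z)$, a separate copy of the nodes in Table 1. We identify $A=\{a_1,\dots,a_N\}$ with the node set of $\mathcal H$.

| Nodes | Parents |
|---|---|
| $a_i$, $1\le i\le N$ | none |
| $e_{ij}$, for each edge $\{a_i,a_j\}$ of $\mathcal H$ | $a_i,\ a_j$ |
| inner nodes of a funnel on all $e_{ij}$, with root $o_\tau$ | as in the funnel |
| $c_i$, $1\le i\le N$ | $a_i,\ x$ |
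| $c_i'$, $1\le i\le N$ | $a_i,\ y$ |
| inner nodes of a funnel on all $c_i,c_i'$, with root $p_0$, in which $c_i$ and $c_i'$ have the same child | as in the funnel |
| $p_1$ | $p_0,\ x$ |
| $p_2$ | $p_1,\ y$ |
| $b_i$, $1\le i\le N$ | $a_i,\ p_2$ |

*Table 1: The nodes belonging to the constraint $\tau=(x,y;z)$.*

Finally, consider each $z\in V_0$ that is the third entry of some constraint. We add a funnel on the nodes $o_\tau$ of all such constraints and make its root the only parent of $z$.

The result is a $2$-DAG. A topological ordering lists the first three rows of Table 1 for all constraints, then the final funnels, then $V_0$, and then the remaining rows. Since $|V_0|\le3q$, the number $d$ of nodes satisfies

$$qN\le d\le C_1qN\tag{4.2}$$

for an absolute constant $C_1$.

The idea is that an R-vine can keep the nodes of Table 1 apart only by conditioning on both $x$ and $y$. If this entails conditioning on $z$, the edges of $\mathcal H$ enter the moral graph and connect these nodes again.

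**Lemma 4.4 (Violated constraints).** *Let $\mathcal G=\mathcal G(\mathcal R,N)$. If an R-vine $\mathcal V$ on the nodes of $\mathcal G$ does not respect some constraint of $\mathcal R$, then $\nu(\mathcal V,\mathcal G)\ge N^2/4096$.*

*Proof.* Let $(x,y;z)\in\mathcal R$ with $z\in D(x,y)$. We use the nodes of this constraint and put $Z:=\{z,p_1,p_2\}$. By Lemma 2.1(i), a block that misses $z$ also misses $x$ or $y$. We start with two observations.

*(a) For each node $v$ of $\mathcal G$, at most $4m$ nodes $a\in A\setminus\{v\}$ are stranded in $\mathcal H$ by $D(v,a)$.*

List $A\setminus\{v\}$ by nondecreasing $|D(v,a)|$. By Lemma 2.1(iii), all elements of $D(v,a)\cap A$ precede $a$. By Lemma 3.1(ii), the last $3m$ elements contain a connected set $B$ with $|B|\ge m$. Fewer than $m$ of the earlier elements have no neighbour in $B$. For every other earlier element $a$, the set $B\cup\{a\}$ is connected and disjoint from $D(v,a)$. This proves (a).

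*(b) Let $D$ be a block meeting $Z$. If $a,a'\in A\setminus D$ are not stranded by $D$, then they are connected in $\mathcal M(D)-D$.*

If $z\in D$, all $e_{ij}$ lie in $\operatorname{An}(D)$. Then $\mathcal H$ is a subgraph of $\mathcal M(D)$, and Lemma 3.1(i) applies. If $z\notin D$, then $D$ contains $p_1$ or $p_2$, so all $c_i$ and $c_i'$ lie in $\operatorname{An}(D)$. Hence both $x$ and $y$ are adjacent in $\mathcal M(D)$ to every node of $A$, and one of them is outside $D$. This proves (b).

For $w\in Z$, define

$$L_w:=\{a\in A:\ |D(w,a)\cap A|<5m\}.$$

**First case:** $|L_w|\ge N/6$ for some $w\in Z$. Consider the pairs $\{a,a'\}\subseteq L_w$. At most $5mN$ of them satisfy $a\in D(w,a')$ or $a'\in D(w,a)$. For all others, $w\in D(a,a')$ by Lemma 2.1(ii). By (a), at most $4mN$ pairs have a member stranded by $D(a,a')$. Each remaining pair gives an active edge, by (b) and (3.1). As $m=N/1024$ and $N\ge1024$, we obtain

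$$\nu(\mathcal V,\mathcal G)\ge\frac{N^2}{72}-\frac N{12}-\frac{9N^2}{1024}\ge\frac{N^2}{4096}.$$

**Second case:** $|L_w|<N/6$ for all $w\in Z$. Then $L:=\bigcup_{w\in Z}L_w$ has fewer than $N/2$ elements. By Lemma 3.1(ii), $A\setminus L$ contains a set $Q$ that is connected in $\mathcal H$ and has at least $N/4$ elements.

Fix $a_j\in Q$ and consider the list in the proof of (a) for $v=b_j$. Its first $5m$ elements $a$ satisfy $|D(b_j,a)\cap A|<5m$, and at least $m$ of them are not stranded by $D(b_j,a)$. Take such an $a$ and put $D:=D(b_j,a)$. We show that the edge $b_j,a\,|\,D$ is active.

If $D\cap Z=\emptyset$, then $D$ misses $x$ or $y$. Thus it misses one of the paths

$$a-x-p_1-p_2-b_j,\qquad a-y-p_2-b_j,$$

both of which belong to $\mathcal M(\{b_j\})$.

Otherwise, let $w\in D\cap Z$. Since $D$ is a block, each $a'\in D\cap A$ satisfies $D(w,a')\subseteq D$ and hence $a'\in L_w$. Therefore $Q\cap D=\emptyset$, so $a_j$ lies outside $D$ and is not stranded. By (b), $a$ is connected to $a_j$ in $\mathcal M(D)-D$, and $a_j$ is a parent of $b_j$.

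In both situations the edge is active by (3.1). Summing over $a_j\in Q$ gives at least $mN/4=N^2/4096$ active edges. ∎

**Lemma 4.5 (Respected constraints).** *If some R-vine on $V_0$ respects all constraints of $\mathcal R$, then $\nu(\mathcal G(\mathcal R,N))=O(d\log^2d)$.*

*Proof.* We extend the given R-vine. For each $\tau=(x,y;z)$, attach $o_\tau$ along $J(x,y)$. Attach the inner nodes of the final funnels arbitrarily. So far there are at most $5q$ elements, and hence $O(q^2)=O(d)$ edges.

We now treat the constraints one after another. Fix $\tau=(x,y;z)$, put $K:=J(x,y)\subseteq V_0$, and let $W$ be the set of nodes in Table 1 other than $o_\tau$. The hypothesis $z\notin K$ is used only through the following consequence:

$$\text{the sets }\operatorname{An}(w),\ w\in K,\text{ are pairwise disjoint and disjoint from }W\cup\{o_\tau\}.\tag{4.3}$$

Let $P$ consist of $p_1$, $p_2$ and the funnel with root $p_0$, including its leaves. Enumerate $W$ as $g_1,g_2,\dots$ in three parts:

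1. the nodes of $P$, each before its parents in $P$, so that $g_1=p_2$;
2. the nodes of $A$;
3. the remaining nodes, each after its parents.

Put $K^t:=K\cup\{g_1,\dots,g_t\}$, and attach $g_t$ along

$$K^0\subset K^1\subset\dots\subset K^{t-1}\subset K^{t-1}\cup\{o_\tau\}.$$

This makes $K^t$ and $K^t\cup\{o_\tau\}$ blocks, so the construction can continue. Each new edge has the form $g_t,w\,|\,D$. We distinguish four possibilities for $w$.

*Edges with $w\in K$.* Here $D\subseteq K\setminus\{w\}$. Suppose $w\notin\{x,y\}$. As $\operatorname{An}(g_t)\subseteq W\cup\operatorname{An}(\{x,y\})$, property (4.3) shows that $\operatorname{An}(w)$ and $\operatorname{An}(D\cup\{g_t\})$ are disjoint. Each of these sets contains the families of its members, so $\mathcal M(D\cup\{g_t,w\})$ has no edge between them. Hence at most two such edges are active for each $t$.

*Edges with $w=o_\tau$.* There is one for each $t$.

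*Edges with $w\notin K\cup W\cup\{o_\tau\}$.* Here $D\supseteq\{x,y,o_\tau\}$. Every family meeting $W$ is contained in $W\cup\{x,y,o_\tau\}$, so these edges are not active.

*Edges with $w=g_j$, $j<t$.* Here $D=K^{j-1}$. Put $U_j:=\operatorname{An}(K^j)$, and let $B_j$ be the component of $g_j$ in $\mathcal M(U_j)-K^{j-1}$. By (4.3) and the choice of the enumeration,

$$o_\tau\notin U_j,\qquad U_j\cap W=P\cup A\cup\{g_1,\dots,g_j\}.$$

In particular, $B_j\subseteq W$. We claim that

$$\sum_j|B_j|=O(N\log N).\tag{4.4}$$

Clearly $|B_1|=O(N)$. If $g_j=a_i$, its neighbours in $\mathcal M(U_j)$ are $c_i,c_i',x,y$. If $g_j$ belongs to the third part of the enumeration, its neighbours are its parents. In both situations all neighbours lie in $K^{j-1}$, so $|B_j|=1$.

Now let $g_j\in P\setminus\{p_2\}$. Its unique child $v$ lies in $P\cap K^{j-1}$. Let $S_v$ be the set of proper ancestors of $v$ in $P\cup A$. Each node of $S_v\cap P$ has its child in $S_v\cup\{v\}$. The children in $U_j$ of a node $a_i\in S_v$ are $c_i$ and $c_i'$, and both lie in $S_v$ because they have the same child. Thus, if the family of a node of $U_j$ meets $S_v$, it is contained in $S_v\cup\{v,x,y\}$. As $v,x,y\in K^{j-1}$, we get $B_j\subseteq S_v$. Each node of $P\cup A$ lies in $O(\log N)$ of the sets $S_v$, and each $v$ arises from at most two indices $j$. This proves (4.4).

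If $g_t,g_j\,|\,K^{j-1}$ is active, Lemma 3.3 gives a directed path from $B_j$ to $g_t$ whose nodes after the first avoid $P\cup A\cup\{x,y\}$. Such a path stays in $W$, since $W$ can be entered only from $x$ or $y$. From $a_i$, it can reach only $a_i$, $b_i$, at most $\Delta$ nodes $e_{il}$, and their descendants in the funnel with root $o_\tau$. These are $O(\log N)$ nodes. The same bound holds for all other starting nodes except $p_2$, which reaches $N+1$ nodes and belongs only to $B_1$. By (4.4), $O(N\log^2N)$ edges of this kind are active.

Summing over all constraints and using (4.2), we find $O(qN\log^2N)=O(d\log^2d)$ active edges. ∎

We illustrate the last two lemmas with the smallest set of constraints that cannot be respected.

**Example 4.6 (The effect of one arrow).** Let $V_0=\{1,2,3\}$ and $\mathcal R=\{(1,2;3),(1,3;2),(2,3;1)\}$. Since one of the three elements is the middle, every R-vine violates a constraint. This triangle is also the obstruction behind the six-dimensional example of Müller and Czado (2018, Section 4.4). Lemma 4.4 and (4.2) give

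$$\nu(\mathcal G(\mathcal R,N))=\Omega(d^2).$$

Now let $\mathcal G'$ arise by deleting the arrow $o_{(1,2;3)}\to3$, and start from the D-vine $1-3-2$. It respects the second and third constraints. For the first constraint, (4.3) holds because the arrow is missing. The proof of Lemma 4.5 therefore applies and gives

$$\nu(\mathcal G')=O(d\log^2d).$$

Thus a single superfluous arrow in an estimated $2$-DAG can make every R-vine representation dense.

*Proof of Theorem 4.2.* Let $\mathcal R$ consist of the $q=30M$ constraints of Lemma 4.3. Fix an integer $h\ge3$ depending on $\varepsilon$, let $N$ be the least power of $4$ with $N\ge q^h$, and put $\mathcal G:=\mathcal G(\mathcal R,N)$. This DAG is computable in polynomial time, and $d\ge30^h$.

If $\phi$ is satisfiable, Lemmas 4.3(i) and 4.5 give (i). If not, every R-vine on the nodes of $\mathcal G$ violates a constraint by Lemma 4.3(ii). Lemma 4.4 and (4.2) then give

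$$\nu(\mathcal G)\ge\frac{N^2}{4096}\ge\frac{d^2}{4096\,C_1^2q^2}.\tag{4.5}$$

For sufficiently large $h$, we have $d^\varepsilon\ge q^{h\varepsilon}\ge4096\,C_1^2q^2$ for all $q\ge30$. This proves (ii). ∎

### 4.4 Consequences for structure selection

We say that an algorithm has *ratio* $\rho(d)$ if, for all $2$-DAGs with sufficiently many nodes, it returns an R-vine $\mathcal V$ with $\nu(\mathcal V,\mathcal G)\le\rho(d)\,\nu(\mathcal G)$. By (4.1), every algorithm that returns an R-vine has ratio $d$. We also use the exponential time hypothesis. By Impagliazzo et al. (2001), it implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$.

**Corollary 4.7 (Algorithms and necessary conditions).** *Let $\varepsilon\in(0,1)$.*

*(i) Unless P = NP, no polynomial-time algorithm finds an R-vine with fewer than $d^{2-\varepsilon}$ active edges for all sufficiently large $2$-DAGs with $\nu(\mathcal G)\le Cd\log^2d$. Under the same assumption, none has ratio $d^{1-\varepsilon}$.*

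*(ii) Under the exponential time hypothesis, no polynomial-time algorithm has ratio $d/\log^5d$.*

*(iii) Unless NP = coNP, there is no system of polynomial-time verifiable certificates that covers all sufficiently large $2$-DAGs with $\nu(\mathcal G)\ge d^{2-\varepsilon}$ and none with $\nu(\mathcal G)\le Cd\log^2d$.*

*Proof.* By (3.1), $\nu(\mathcal V,\mathcal G)$ is computable in polynomial time. Counting the active edges of the output would therefore decide 3-SAT, which proves the first claim in (i). The second follows from the first with $\varepsilon/2$ in place of $\varepsilon$. In (iii), the certificates would prove unsatisfiability of every unsatisfiable formula.

For (ii), repeat the proof of Theorem 4.2 with $N$ the least power of $4$ that is at least $\max\{q,1024,2^{q^{3/4}}\}$. Then $q=\Theta(\log^{4/3}d)$. The lower bound (4.5) exceeds $Cd\log^2d$ by a factor $\Omega(d/\log^{14/3}d)$, which is larger than $d/\log^5d$ for large $d$. An algorithm with this ratio would decide 3-SAT in time $d^{O(1)}=2^{O(M^{3/4})}$. ∎

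Knowing the parameters of the Gaussian DAG does not help.

**Corollary 4.8 (Known covariance matrix).** *Let $\varepsilon\in(0,1)$. Suppose the input is a $2$-DAG together with the rational, positive definite covariance matrix of a Gaussian distribution that is Markov with respect to it. Unless NP = RP, no polynomial-time algorithm always finds an R-vine whose number of nonzero partial correlations is at most $d^{1-\varepsilon}$ times the minimum.*

Here RP denotes randomized polynomial time with one-sided error. The proof is given in Appendix A.1.

### 4.5 Comparison with the truncation level

Let $k'(\mathcal G)$ be the least $t$ such that some R-vine has all its active edges in $T_1,\dots,T_t$. Known results on treewidth show that this measure of parsimony is much easier to approximate than $\nu(\mathcal G)$.

**Proposition 4.9 (Approximating the truncation level).** *For each DAG $\mathcal G$ with at least one arrow, one can compute in polynomial time an R-vine whose active edges all lie in its first $O(k'(\mathcal G)\log^2d)$ trees.*

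The proof is given in Appendix A.2.

## 5 Conclusion

We asked how far the conversion of sparse DAGs into sparse R-vines can be improved. With one parent per node, the problem was solved by Müller and Czado (2018). With two parents, and unless P = NP, no polynomial-time method improves on the guarantee of an arbitrary R-vine by a factor $d^\varepsilon$. The truncation level admits a polylogarithmic guarantee, so the two common notions of parsimony differ sharply in their computational cost.

These are asymptotic worst-case results with large constants, and they are consistent with the good performance that heuristics have shown on data. They concern exact conditional independence, and our DAGs contain nodes with many children. We do not know whether a similar gap persists for DAGs of bounded total degree, or when weak dependence may be neglected.

## Appendix A: Proofs

### A.1 Proof of Corollary 4.8

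Let $\mathcal G$ be the DAG of Theorem 4.2 for $\varepsilon/2$, with $d$ so large that $C\log^2d<d^{\varepsilon/2}$. Consider the structural equations

$$X_v=\sum_{w\to v}\varphi_{vw}X_w+\eta_v$$

with independent standard normal errors $\eta_v$. The covariance matrix is $\Sigma=(I-\Phi)^{-1}(I-\Phi)^{-\top}$, where $\Phi=(\varphi_{vw})$. Its entries are integer polynomials in the coefficients, of degree less than $2d$.

The partial correlation of $u,v$ given $D$ vanishes exactly if $\det\Sigma_{D\cup\{u\},D\cup\{v\}}=0$. This determinant is a polynomial of degree less than $2d^2$. If $u,v$ are not d-separated by $D$, it is not the zero polynomial. Indeed, a faithful Gaussian distribution exists, and rescaling its variables makes all error variances equal to one.

Draw the coefficients independently and uniformly from $\{1,\dots,n\}$, where $n$ is the least power of $2$ with $n\ge4d^42^d$. A nonzero polynomial of degree at most $2d^2$ vanishes at this point with probability at most $2d^2/n$ (Schwartz, 1980). There are at most $d^22^d$ triples $(u,v,D)$, so the distribution is faithful with probability at least $1/2$. The entries of $\Sigma$ are integers with polynomially many digits and can be computed in polynomial time.

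Run the supposed algorithm on $(\mathcal G,\Sigma)$, and accept if its output satisfies $\nu(\mathcal V,\mathcal G)<d^{2-\varepsilon/2}$. An unsatisfiable formula is never accepted. If the formula is satisfiable and the distribution is faithful, then

$$\nu(\mathcal V,\mathcal G)\le d^{1-\varepsilon}\,Cd\log^2d<d^{2-\varepsilon/2}.$$

Hence 3-SAT lies in RP. ∎

### A.2 Proof of Proposition 4.9

We first show that the moral graph $\mathcal M(V)$ has treewidth at most $t:=k'(\mathcal G)$. This means that it is a subgraph of a chordal graph whose cliques have at most $t+1$ nodes.

Take an R-vine attaining $t$ and a faithful Gaussian distribution. Let $\mathcal F$ be the graph of all pairs $u,v$ with $|J(u,v)|\le t+1$. Each nonconstant factor in (2.1) depends only on a block with at most $t+1$ elements. If $u,v$ are not adjacent in $\mathcal F$, no factor involves both, so they are conditionally independent given all other variables. By faithfulness and (3.1), $\mathcal M(V)$ is a subgraph of $\mathcal F$.

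Consider a block $B=J(v,v')$ and distinct $w,w'\in B\setminus\{v\}$. Since $B\setminus\{v\}$ is a block, $v$ is not the middle of $v,w,w'$. By Lemma 2.1, the blocks $J(v,w)$ and $J(v,w')$ are nested. Hence $v$ and its $\mathcal F$-neighbours in $B$ lie in one block with at most $t+1$ elements, which is a clique of $\mathcal F$. Starting from $B=V$ and repeatedly deleting such a $v$ gives a perfect elimination ordering of $\mathcal F$. This proves the bound on the treewidth.

By Bodlaender et al. (1995), for a graph with $d$ nodes and treewidth at most $t$, where $t\geq1$, one can compute in polynomial time an elimination forest of height $O(t\log^2d)$. This is a rooted forest on the same nodes in which, of any two adjacent nodes of the graph, one is an ancestor of the other. Apply this to $\mathcal M(V)$, and let $F_v$ be the set of proper ancestors of $v$ in the forest.

Attach the nodes one by one, each $v$ after its forest ancestors and along $F_v$. By induction, $F_v$ is a block at that time. Consider a new edge $v,w\,|\,D$ beyond the first $|F_v|$ trees. Then $D\supseteq F_v$, and $w$ lies neither in $F_v$ nor in the subtree of $v$. Since $F_v$ separates this subtree from all remaining nodes in $\mathcal M(V)$, the edge is not active by (3.1). ∎
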